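# Macroscopic chaos in a stochastic associative memory model beyond the logarithmic time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotonic sequential associative memory model is a stochastic network of $N$ binary units. Its two order parameters are predicted to obey a deterministic map that appears numerically to be chaotic. A limit theorem at fixed time cannot show that the network is chaotic, since fluctuations of size $N^{-1/2}$ become macroscopic after $O(\log N)$ steps. We go beyond this time for binary patterns, extensive loading, and any fixed temperature $T>0$. For $N^\kappa$ steps, where $\kappa>0$ is an absolute constant, we couple the order parameters to an explicit Gaussian perturbation of the map, with error $o(N^{-1/2})$. Suppose that the network starts in the basin of an S-unimodal Collet–Eckmann attractor with slow recurrence on the line of zero overlap. Then its averages over $n$ steps, $\log N\ll n\le N^\kappa$, converge to those of an absolutely continuous invariant measure with positive entropy. For non-monotonicity $\theta$, such attractors occur at a given ratio $\theta/T$ if and only if $\theta/T>\log(1+\sqrt2)$. Above this threshold they occur, for every small $\theta$, on a set of loading rates of positive measure.

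## I. Introduction

A large network of noisy units can have a few order parameters that move almost deterministically. When the equations for these parameters are chaotic, one would like to conclude that the network itself is chaotic at the macroscopic level. This is different from the high-dimensional chaos of random networks [1], whose order parameters become stationary.

The sequential associative memory model is a basic example with quenched, frustrated interactions. Its macroscopic state equations were derived by the path-integral method [2,3]. Kawamura, Tokunaga, and Okada found numerically that these equations are chaotic for non-monotonic units [4]. They then computed bifurcation diagrams at finite temperature and observed that heating removes the chaos [5]. Chaotic order parameters continue to be studied by path integrals and simulations [6].

The equations are obtained by letting $N\to\infty$ at fixed time, whereas chaos concerns long times. At a chaotic parameter the prediction is generally lost after $O(\log N)$ steps. From then on the motion depends on the fine structure of the finite-size fluctuations. These are generated in part by patterns that are reused at every step, so they cannot be assumed to be fresh noise. Even a uniformly small error at each step would not settle the question, because small feedback can hold a chaotic map on an unstable periodic orbit.

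Existing rigorous theories do not decide this matter. Dynamical mean-field limits are known for fixed horizons [7,8]. General finite-size bounds reach about $\log N/\log\log N$ steps for Gaussian matrices [9] and fewer for other matrices [10]. Polynomial horizons are known for particular estimation algorithms with Gaussian matrices [11]. Finite-size corrections have been derived by physical arguments away from saturation [12] and for random asymmetric networks [13].

In this paper we prove that the network of Ref. [5] is macroscopically chaotic on a set of parameters of positive measure. Theorem 1 identifies the finite-size fluctuations for $N^\kappa$ steps, at all parameters with $T>0$. Theorem 2 shows that, near a Collet–Eckmann attractor on the line of zero overlap, time averages converge to its absolutely continuous (Sinai–Ruelle–Bowen) measure. Theorem 3 locates such attractors without numerical computation and gives the exact threshold in $\theta/T$ for their existence. To our knowledge, convergence of this kind has not been proved before for a network with extensive quenched disorder.

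We use Bolthausen's conditioning method [14] and Lindeberg's method [15], which was applied to path likelihoods in Ref. [16]. Stochastic stability of unimodal maps is known for stationary measures under bounded noise [17–19], and for Misiurewicz maps under noise with tails [20]. We need Gaussian noise and a finite time window, so we give a direct proof. It combines the entropy approach to zero-noise limits [21,22] with the binding periods of Benedicks and Carleson [23].

## II. Sequential associative memory model

Fix a loading rate $\alpha>0$, a non-monotonicity $\theta>0$, and a temperature $T=1/\beta>0$. There are $p=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$, indexed by $\mu$ modulo $p$. Given the state $\sigma(t)$, the units are updated independently according to

$$
\operatorname{Prob}[\sigma_i(t+1)=\pm1]=\frac{1\pm F(h_i(t))}2,\qquad h_i(t)=\frac1N\sum_{j,\mu}\xi_i^{\mu+1}\xi_j^\mu\sigma_j(t),
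$$

$$
F(h)=\tanh\beta h-\tanh\beta(h-\theta)-\tanh\beta(h+\theta).
$$

Given the patterns, the initial units are independent with means $m_0\xi_i^0$, where $m_0\in[-1,1]$. Probabilities refer jointly to the patterns, the initial state, and the updates.

The function $F$ is odd, and

$$
1+F(h)=\frac{\sinh\beta\theta}{\cosh\beta h\,\cosh\beta(h-\theta)}+\frac{e^{-\beta(h+\theta)}}{\cosh\beta(h+\theta)}.
$$

Hence $|F|<1$, and every derivative of positive order of $\log(1\pm F)$ is bounded.

Let $m^\mu(t)=N^{-1}\sum_i\xi_i^\mu\sigma_i(t)$. The order parameters are the retrieval overlap and the crosstalk variance,

$$
X(t)=(m(t),v(t)),\qquad m(t)=m^t(t),\qquad v(t)=\sum_{\mu\ne t}m^\mu(t)^2.
$$

The quantity $v(t)$ corresponds to $\alpha R(t,t)$ in Ref. [5].

## III. Macroscopic state equations

For $v>0$ and a standard Gaussian $z$, put

$$
M(m,v)=\mathbb E F(m+\sqrt v z),\qquad A(m,v)=\mathbb E\,zF(m+\sqrt v z).
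$$

The macroscopic state equations of Refs. [3,5] are the iteration of $\Phi=(M,\alpha+A^2)$ from $(m_0,\alpha)$. We supplement them with the matrix

$$
\Gamma=\begin{pmatrix}1-M^2&-2MA^2\\-2MA^2&2\alpha+4A^2(1-A^2)\end{pmatrix}.
$$

We have $A^2\le2/\pi$, and $M^2+A^2<1$ by Bessel's inequality. Thus $\det\Gamma=2\alpha(1-M^2)+4A^2(1-M^2-A^2)>0$.

Let $Y$ be the Markov chain

$$
Y(t+1)=\Phi(Y(t))+N^{-1/2}\Gamma(Y(t))^{1/2}Z_{t+1},\tag{1}
$$

with independent standard Gaussian vectors $Z_t\in\mathbb R^2$. Its initial value is Gaussian with mean $(m_0,\alpha)$ and covariance $N^{-1}\operatorname{diag}(1-m_0^2,2\alpha)$. The definitions for $v\le0$ are immaterial.

**Theorem 1.** *There is an absolute constant $\kappa\in(0,1/10)$ with the following property. For all $\alpha,\theta,T>0$, all $m_0\in[-1,1]$, and all sufficiently large $N$, the network and the chain (1) can be coupled so that*

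$$
\operatorname{Prob}\Big[\max_{t\le N^\kappa}|X(t)-Y(t)|>N^{-1/2-\kappa}\Big]\le N^{-1/20}.
$$

In this section $n=\lfloor N^\kappa\rfloor$, and $C$ denotes constants independent of $N$. We write $\tilde O(a)$ for a quantity of norm at most $n^{C_0}a$ for large $N$, where $C_0$ is absolute. This absorbs constants, logarithms, and sums of $n^{O(1)}$ terms. Only finitely many exponents $C_0$ occur, and we choose $\kappa$ so that each $n^{C_0}$ is below $N^{1/100}$. An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$.

### A. Gaussian crosstalk

In the *Gaussian network*, $\xi^0,\dots,\xi^n$ remain binary and all other pattern entries are independent standard Gaussians.

**Lemma 1.** *In the Gaussian network, with overwhelming probability,*

$$
\max_{t\le n}\max_{\mu\ne t}|m^\mu(t)|\le\rho:=n^{C_0}N^{-1/2}
$$

*for an absolute $C_0$. Moreover, $X$ can be coupled to $Y$ so that $\max_{t\le n}|X(t)-Y(t)|\le CN^{-3/5}$, except with probability $\tilde O(N^{-1/10})$.*

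*Proof.* The estimates in Steps 1–4 hold with overwhelming probability. The probabilistic inputs are Gaussian, Hoeffding, and Bernstein bounds, applied conditionally on the past, and a union bound.

Give $\mathbb R^N$ the product $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and norm $\|\cdot\|$. Give $\mathbb R^p$ its usual product and norm $|\cdot|$. Define $Be_\mu=\xi^\mu$ and $Se_\mu=e_{\mu+1}$, and set

$$
y(t)=B^*\sigma(t)-m(t)e_t,\qquad w(t)=Sy(t).
$$

Then $v(t)=|w(t)|^2$ and $h(t)=m(t)\xi^{t+1}+Bw(t)$.

**Step 1: revealing the patterns.** Reveal the binary patterns and $\sigma(0)$, and then $B^*\sigma(0),Bw(0),\sigma(1),B^*\sigma(1),\dots$. Start from $H_0=\{0\}$ and $E_0=\operatorname{span}(e_0,\dots,e_n)$. By the Gram–Schmidt procedure, choose unit vectors $\hat\sigma_t\perp H_t$ and $\hat w_t\perp E_t$ with

$$
\sigma(t)\in H_{t+1}:=H_t+\mathbb R\hat\sigma_t,\qquad w(t)\in E_{t+1}:=E_t+\mathbb R\hat w_t.
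$$

At each stage $B$ is known on one of the spaces $E$, and $B^*$ on one of the spaces $H$. The block between their orthogonal complements is conditionally a standard Gaussian matrix, as in Ref. [14]. Consequently there are standard Gaussian vectors $g_0,z_0,g_1,z_1,\dots$, each independent of everything before it, such that

$$
P_{E_t}^\perp B^*\hat\sigma_t=N^{-1/2}P_{E_t}^\perp g_t,\qquad P_{H_{t+1}}^\perp B\hat w_t=P_{H_{t+1}}^\perp z_t.\tag{2}
$$

Here $P$ denotes orthogonal projection.

Define $V$ on $E_n$ by $Ve_\mu=\xi^\mu$ and $V\hat w_t=z_t$. Define $W$ on $H_{n+1}$ by $W\hat\sigma_t=N^{-1/2}g_t$. Equation (2) gives $(B-V)E_t\subset H_t$ and

$$
\begin{aligned}
(B-V)\hat w_t&=\sum_{s\le t}\big(N^{-1/2}g_s\cdot\hat w_t-\langle\hat\sigma_s,z_t\rangle\big)\hat\sigma_s,\\
B^*\hat\sigma_t&=W\hat\sigma_t+P_{E_t}(V^*-W)\hat\sigma_t.
\end{aligned}\tag{3}
$$

Let $K_t$ be spanned by $e_0,\dots,e_{n+t+1}$ and the vectors $S^jg_s$ with $s\le t$ and $1\le j\le t+1$. Induction using (3) shows that $w(t),\hat w_t\in K_t$. If $w(t)\in E_t$, we choose $\hat w_t$ in $K_t$, whose dimension exceeds that of $E_t$.

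The vectors $e_\mu$ and $(\alpha N)^{-1/2}S^jg_s$, for $\mu\le2n+1$, $s\le n$, and $0\le j\le n+1$, are orthonormal up to $\tilde O(N^{-1/2})$. The vectors $g_s$ themselves span the range of $W$, and the others span $K_n$. Also $\langle\hat\sigma_s,z_t\rangle=\tilde O(N^{-1/2})$ for $s\le t$. Together with (3), this proves the operator estimates

$$
V^*V-1,\quad W^*W-\alpha,\quad W^*P_{K_n},\quad (B-V)|_{E_n},\quad (B^*-V^*-W)|_{H_{n+1}}\;=\;\tilde O(N^{-1/2}).\tag{4}
$$

Every coordinate of $W\sigma$ is $\tilde O(N^{-1/2})\|\sigma\|$.

**Step 2: one update.** Put $\varepsilon=N^{-2/5}$. Assume that, for all $s\le t<n$ and $s'<s$,

$$
\frac\alpha2\le v(s)\le\alpha+2,\qquad \max_\mu|y^\mu(s)|,\ |y(s)\cdot y(s')|,\ |\langle\sigma(s),\sigma(s')\rangle|\le\varepsilon.\tag{5}
$$

The corresponding Gram matrices then have bounded inverses. Omit the time $t$ from $m,v,w,M,A$, and write $\xi=\xi^{t+1}$ and $G=A/\sqrt v=\mathbb EF'(m+\sqrt vz)$. By (5),

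$$
P_{E_t}w=\tilde O(\varepsilon),\qquad P_{H_{t+1}}\xi=\tilde O(\varepsilon),\qquad w\cdot\hat w_t=\sqrt v+\tilde O(\varepsilon^2).
$$

Therefore

$$
h(t)=h^\circ+\Delta+\tilde O(\varepsilon^2),\qquad h^\circ=m\xi+\sqrt vz_t,\qquad \Delta=VP_{E_t}w+(B-V)w.
$$

The vector $\Delta$ has norm $\tilde O(\varepsilon)$. It lies in $\mathcal F=VE_t+H_{t+1}$, a space of dimension $O(n)$ that is known before $z_t$. Since $e_{t+1}\in E_t$ and $e_{t+1}\cdot w=0$, (4) and the bound on $P_{H_{t+1}}\xi$ give

$$
\langle\xi,\Delta\rangle=\tilde O(\varepsilon^2).\tag{6}
$$

Generate $\sigma(t+1)$ from $h(t)$ using independent uniform random numbers. Let $\sigma^\circ$ be generated from $h^\circ$ with the same numbers. Set $\zeta_i=\xi_iz_{t,i}$ and $\chi_i=\xi_i\sigma_i^\circ$. Given the past, the pairs $(\zeta_i,\chi_i)$ are independent and identically distributed. Here $\zeta_i$ is standard Gaussian and $\mathbb E[\chi_i\mid\zeta_i]=F(m+\sqrt v\zeta_i)$.

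Call the vectors $\xi^\mu$ ($\mu\le n$), $z_s$ ($s<t$), and $\sigma(s)$ ($s\le t$) *old*. Let $a$ be old or equal to $z_t$, so that its entries are $\tilde O(1)$. Bernstein's inequality and Taylor's formula give

$$
\langle a,\sigma(t+1)-\sigma^\circ\rangle=\langle aF'(h^\circ),\Delta\rangle+\tilde O\big(\varepsilon^2+(\varepsilon/N)^{1/2}\big).
$$

The error is $\tilde O(N^{-7/10})$. Since $F'$ is even, $F'(h_i^\circ)=F'(m+\sqrt v\zeta_i)$. Thus $aF'(h^\circ)$ has independent sub-Gaussian coordinates given the past. After centering, its projection on $\mathcal F$ is $\tilde O(N^{-1/2})$. We may therefore replace it by its conditional mean, although $\Delta$ depends on $z_t$. That mean is $Ga$ for old $a$, and a bounded multiple of $\xi$ for $a=z_t$. Using (6), we obtain

$$
m(t+1)=\frac1N\sum_i\chi_i+\tilde O(N^{-7/10}),\qquad \langle z_t,\sigma(t+1)\rangle=\frac1N\sum_i\zeta_i\chi_i+\tilde O(N^{-7/10}).\tag{7}
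$$

For old $a$ we also have $\langle a,\sigma^\circ\rangle=M\langle a,\xi\rangle+\tilde O(N^{-1/2})$ and $\langle a,\Delta-Vw\rangle=\tilde O(N^{-1/2})$. Hence

$$
\langle a,\sigma(t+1)\rangle=\langle a,V(Me_{t+1}+Gw)\rangle+\tilde O(N^{-1/2}).\tag{8}
$$

Combine (4), (7), and (8), and note that $z_s$ is independent of $\sigma(t+1)$ for $s>t$. Restoring time indices, we find

$$
\begin{aligned}
V^*\sigma(t+1)&=M_te_{t+1}+G_tw(t)+\tilde O(N^{-1/2}),\\
y(t+1)&=G_tSy(t)+W\sigma(t+1)+\tilde O(N^{-1/2}).
\end{aligned}\tag{9}
$$

These formulas hold directly for $t=-1$, with $M_{-1}=m_0$, $G_{-1}=A_{-1}=0$, and $y(-1)=0$.

**Step 3: loss of temporal correlations.** Equations (4) and (9) give $v(t+1)=\alpha+A_t^2+\tilde O(N^{-1/2})$. Since $A_t^2\le2/\pi<1$, for large $N$ we have

$$
(1+\alpha)G_t^2v(t)=(1+\alpha)A_t^2\le v(t+1).
$$

By telescoping, all products of consecutive factors $\sqrt{1+\alpha}\,|G_s|$ are bounded by a single constant. This holds whether or not $\Phi$ is chaotic.

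The coordinates of (9) satisfy $y^\mu(t+1)=G_ty^{\mu-1}(t)+\tilde O(N^{-1/2})$. Iteration from time zero shows that they are all $\tilde O(N^{-1/2})$. Now apply (8) with $a=\sigma(s+1)$, where $-1\le s<t$, and use (9) and (4):

$$
\begin{aligned}
\langle\sigma(s+1),\sigma(t+1)\rangle&=G_sG_t\,y(s)\cdot y(t)+\tilde O(N^{-1/2}),\\
y(s+1)\cdot y(t+1)&=(1+\alpha)G_sG_t\,y(s)\cdot y(t)+\tilde O(N^{-1/2}).
\end{aligned}
$$

Iterating down to $s=-1$ shows that both quantities are $\tilde O(N^{-1/2})$.

The exponents in these estimates do not grow with $t$, because the errors in (8) and (9) use only (4), (5), and the concentration bounds. Thus (5) propagates to time $n$, and the first assertion follows.

**Step 4: the fluctuation of $v$.** Write $\sigma=\sigma(t+1)$, and decompose $y(t+1)$ along $E_t$, $\hat w_t$, and $E_{t+1}^\perp$.

The first component is $\tilde O(\varepsilon)$ by (4) and (9). The second is

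$$
\langle B\hat w_t,\sigma\rangle=\langle z_t,\sigma\rangle+\tilde O(\varepsilon^2),
$$

because $(B-V)\hat w_t\in H_{t+1}$ and $P_{H_{t+1}}\sigma=\tilde O(\varepsilon)$. By (2), the third is

$$
(1+\tilde O(\varepsilon^2))N^{-1/2}P_{E_{t+1}}^\perp g_{t+1}+P_{E_{t+1}}^\perp B^*P_{H_{t+1}}\sigma.
$$

The last vector is $\tilde O(\varepsilon)$ and is known before $g_{t+1}$. The third component therefore has squared norm $|g_{t+1}|^2/N+\tilde O(\varepsilon^2)$. With (7), this proves

$$
X(t+1)=\Big(\frac1N\sum_i\chi_i,\ \Big(\frac1N\sum_i\zeta_i\chi_i\Big)^2+\frac{|g_{t+1}|^2}N\Big)+\tilde O(N^{-7/10}).\tag{10}
$$

Likewise $X(0)=(\langle\xi^0,\sigma(0)\rangle,|g_0|^2/N)+\tilde O(N^{-1})$.

**Step 5: coupling.** We use Yurinskii's coupling [24, Ch. 10] in the following form. Suppose that independent centered vectors in $\mathbb R^3$ have third absolute moments summing to $O(N^{-1/2})$. Then their sum can be coupled to a Gaussian vector of the same covariance, with error at most $3N^{-1/10}$, except with probability $O(N^{-1/5}\log N)$.

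Apply this conditionally to the three sums in (10), centered and multiplied by $\sqrt N$, and linearize the square. The pair $(\chi,\zeta\chi)$ has means $M,A$, variances $1-M^2,1-A^2$, and covariance $-MA$. The independent vector $g_{t+1}$ contributes variance $2p/N$. Thus, except with probability $\tilde O(N^{-1/5})$,

$$
|X(t+1)-X'|\le CN^{-3/5},
$$

where $X'$ is conditionally Gaussian with mean $\Phi(X(t))$ and covariance $\Gamma(X(t))/N$. The same argument couples $X(0)$ to $Y(0)$.

Suppose that $|X(t)-Y(t)|\le CN^{-3/5}$. Near the range allowed by (5), $\Phi$ and $\Gamma$ are smooth and $\Gamma$ is uniformly positive definite. The conditional law of $X'$ is therefore within total variation distance $O(N^{-1/10})$ of the law required for $Y(t+1)$. We can take $Y(t+1)=X'$ except with that probability. The distance is reset at each step, so only the failure probabilities accumulate. This proves the lemma. ∎

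### B. Binary crosstalk

To transfer Lemma 1, we compare the laws of entire noisy records. Put $\tau=N^{-1/2}n^{-2}$. At each time $t\le n$, record $\sigma(t)$ and then all the numbers

$$
\hat m^\mu(t)=m^\mu(t)+\tau\tilde g^\mu(t),
$$

where the $\tilde g^\mu(t)$ are new independent standard Gaussians. Stop recording as soon as some $\mu\ne t$ has $|\hat m^\mu(t)|>2\rho$.

**Lemma 2.** *The laws of the stopped records of the binary and Gaussian networks are within total variation distance $\tilde O(N^{-1/2})$.*

*Proof.* Condition on $\xi^0,\dots,\xi^n$ and $\sigma(0)$. For an arbitrary real pattern matrix $\xi$ with these first rows, let $L_\xi$ be the likelihood of the record. Let $\Psi(\xi)$ be the probability of a fixed set of records, and put $K=1+N^{-1/2}\|\xi\|_{\rm op}$. All norms in this proof are Euclidean or the associated operator norms.

The record consists of at most $2n+1$ rounds. Given the earlier rounds, the coordinates $\omega_j$ of a round are independent with densities $q(\omega_j\mid\eta_j)$. In a spin round, $\eta=h(t)$. In an observation round, $\omega=\hat m(t)/\tau$ is Gaussian with unit covariance and mean $\eta=(m^\nu(t)/\tau)_\nu$. In both cases $\partial_\eta\log q$ is centered and uniformly sub-Gaussian, and the higher derivatives of $\log q$ are bounded.

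Hold the record fixed. Then $\eta$ is affine in each entry $e=(\mu,i)$ with $n<\mu<p$. In the two types of round its slopes are, respectively,

$$
u_{e,j}=\delta_{ij}m^{\mu-1}(t)+\frac{\xi_j^{\mu+1}\sigma_i(t)}N,\qquad u_{e,\nu}=\frac{\delta_{\mu\nu}\sigma_i(t)}{N\tau}.
$$

Let $U$ be the matrix with columns $u_e$. A matrix increment $D$ changes $h(t)$ to first order by $N^{-1}(D^{\mathsf T}S\xi+\xi^{\mathsf T}SD)\sigma(t)$. It follows that, in either type of round,

$$
\|U\|_{\rm op}\le2n^2K.
$$

In a spin round $t<n\le\mu-1$, so the stopping rule gives $|m^{\mu-1}(t)|\le2\rho+\tau|\tilde g^{\mu-1}(t)|$. Hence every fixed moment norm of $|u_e|$ is $\tilde O(KN^{-1/2})$, uniformly in $\xi$.

Let $\ell_e^{(r)}$ be the $r$th derivative in $\xi_e$ of the log-likelihood up to a given round. One round contributes to $\ell_e^{(1)}$ a conditionally sub-Gaussian term of scale $C|u_e|$. For $2\le r\le6$ it contributes at most $C|u_e|^r$ to $\ell_e^{(r)}$. Let $\Lambda$ be the maximum of $|u_e|$ and $|\ell_e^{(r)}|^{1/r}$ over entries, rounds, and $r\le6$. By passing to higher moments to control the maximum, we see that every fixed moment norm of $\Lambda$ is $\tilde O(KN^{-1/2})$.

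Now $\partial_e^rL_\xi/L_\xi=\mathcal B_r(\ell_e^{(1)},\dots,\ell_e^{(r)})$. The Bell polynomial $\mathcal B_r$ is homogeneous of degree $r$ when its $k$th argument has weight $k$. Therefore

$$
|\partial_e^6\Psi|=\tilde O(K^6N^{-3}).\tag{11}
$$

The analogous bound on fourth derivatives is insufficient after summing over $O(N^2)$ entries. We need the following cancellation:

$$
\Big|\sum_e\partial_e^4\Psi\Big|=\tilde O(K^4N^{-1/2}).\tag{12}
$$

To prove it, consider $R=\sum_e\mathcal B_4(\ell_e)$ as the rounds progress. Each conditional density integrates to one, so $R$ is a martingale starting at zero. The left side of (12) is at most the expected absolute value of its final value.

Put $b_e=\partial_1\mathcal B_4(\ell_e)$, so that $|b|\le CN\Lambda^3$. In an observation round, the gradient of $R$ in $\omega$ is $Ub$. In a spin round, flipping $\omega_j$ changes each $\ell_e^{(r)}$ by $c_{j,r}u_{e,j}^r$, where $|c_{j,r}|\le C$. It therefore changes $R$ by

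$$
c_{j,1}(Ub)_j+O\Big(\Lambda^2\sum_eu_{e,j}^2\Big).
$$

Since $\sum_eu_{e,j}^2\le\|U\|_{\rm op}^2$, the gradient or the vector of these differences has norm at most

$$
CN\|U\|_{\rm op}\Lambda^3+C\sqrt N\|U\|_{\rm op}^2\Lambda^2.
$$

This is $\tilde O(K^4N^{-1/2})$ in $L^2$. The Gaussian Poincaré and Efron–Stein inequalities bound the martingale increments by the same amount, proving (12).

Finally, let the entries be independently binary with probability $s$ and Gaussian with probability $1-s$. The derivative of $\mathbb E\Psi$ in $s$ is the sum of the effects of replacing one Gaussian entry by a binary entry. Both laws are symmetric and have variance one. Their fourth moments are $3$ and $1$. Expand in that entry about zero, and use (11) both for the remainder and to move the fourth derivative back to the actual entry. All moments of $K$ are bounded uniformly in $s$ and $N$, so

$$
\frac d{ds}\mathbb E\Psi=-\frac1{12}\mathbb E\sum_e\partial_e^4\Psi+\tilde O(N^{-1})=\tilde O(N^{-1/2}).
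$$

Integration over $s$ proves the lemma. ∎

### C. Proof of Theorem 1

By Lemma 1, the Gaussian record is not stopped early, with overwhelming probability. By Lemma 2, the two complete records can thus be coupled to agree except with probability $\tilde O(N^{-1/2})$. From a record form

$$
\hat X(t)=\Big(\hat m^t(t),\ \sum_{\mu\ne t}\hat m^\mu(t)^2-(p-1)\tau^2\Big).
$$

In either network, $v(t)\le\|\xi\|_{\rm op}^2/N\le C$ with overwhelming probability. Gaussian tail bounds then give $\max_{t\le n}|\hat X(t)-X(t)|\le\tau\log^2N$ with overwhelming probability. Glue this coupling to that of Lemma 1. The total error is at most $2\tau\log^2N+CN^{-3/5}\le N^{-1/2-\kappa}$, and the failure probability is $\tilde O(N^{-1/10})\le N^{-1/20}$. ∎

## IV. Macroscopic dynamics

The line $m=0$ is invariant under $\Phi$. On it the map is

$$
f(v)=\alpha+A(0,v)^2.
$$

We call $(\alpha,\theta,T)$ **chaotic** if there is a compact interval $I\subset(0,\infty)$, with $f(I)\subset\operatorname{int}I$, on which the following conditions hold.

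1. The map $f$ is S-unimodal: it has a single critical point $c$, which is interior and nondegenerate, and negative Schwarzian derivative elsewhere. All its periodic orbits are repelling.
2. Put $c_k=f^k(c)$ and $D_k=|(f^k)'(c_1)|$. Then $\liminf k^{-1}\log D_k>0$ (the Collet–Eckmann condition) and $k^{-1}\log|c_k-c|\to0$ (slow recurrence).

We use three known facts about such maps. Write $\lambda(\nu)=\int\log|f'|\,d\nu$, and let $h_{\rm KS}$ be the Kolmogorov–Sinai entropy.

- There is a unique absolutely continuous invariant probability measure $\mu_{\rm ac}$ on $I$, and it is ergodic [25, Ch. V].
- The infimum of $\lambda(\nu)$ over invariant probability measures on $I$ is positive [26,27].
- An ergodic measure satisfies $h_{\rm KS}(\nu)\le\lambda(\nu)$ [28]. If equality holds, then $\nu$ is absolutely continuous [29].

**Theorem 2.** *Let $(\alpha,\theta,T)$ be chaotic. Suppose that the distance from $\Phi^t(m_0,\alpha)$ to $\{0\}\times f(I)$ tends to zero. If $\alpha\in I$, this holds for all sufficiently small $|m_0|$. Let $n=n(N)$ satisfy $n/\log N\to\infty$ and $n\le N^\kappa$. Then, for every $k\ge0$ and every bounded continuous $\varphi$,*

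$$
\frac1n\sum_{t=0}^{n-k}\varphi\big(X(t),\dots,X(t+k)\big)\longrightarrow\int\varphi\big((0,v),\dots,(0,f^k(v))\big)\,\mu_{\rm ac}(dv)
$$

*in probability. The limiting motion has entropy $h_{\rm KS}(\mu_{\rm ac})=\lambda(\mu_{\rm ac})>0$.*

We first study the one-dimensional chain

$$
x_{t+1}=f(x_t)+\delta\,\varsigma(x_t)Z_t,\qquad x_0\in I.\tag{13}
$$

Here $\varsigma$ is smooth and positive. The $Z_t$ are independent standard Gaussians conditioned on $|Z_t|\le\log(1/\delta)$. For small $\delta$ the chain stays in $I$.

### A. Passages near the critical point

Put $\psi(x)=\log|f'(x)|$ if $|x-c|\ge\sqrt\delta$, and $\psi(x)=\log\sqrt\delta$ otherwise. Fix a small $r>\sqrt\delta$. If $|x_t-c|<r$, define

$$
d=\max(|x_t-c|,\sqrt\delta),\qquad l(d)=\min\{k:D_k\ge d^{-3/2}\}.
$$

The Collet–Eckmann condition and boundedness of $f'$ show that $l(d)$ is comparable to $\log(1/d)$.

**Lemma 3.** *There is $a_0>0$ such that the following holds for all sufficiently small $r$. For $1\le k\le l=l(d)$, the point $x_{t+k}$ lies on the same side of $c$ as $c_k$, at distance greater than $\sqrt\delta$. Moreover,*

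$$
\sum_{k=0}^l\psi(x_{t+k})\ge a_0(l+1),
$$

*and all initial partial sums are at least $-C\log(1/\delta)$.*

*Proof.* Put $e_k=|x_{t+k}-c_k|$. Since $\delta\le d^2$, both $e_1$ and every noise increment are at most $d^{7/4}$ for small $r$. Slow recurrence gives $|c_k-c|\ge d^{1/8}$ for $1\le k\le l$. By Taylor's formula,

$$
e_{k+1}\le|f'(c_k)|\Big(1+\frac{Ce_k}{|c_k-c|}\Big)e_k+d^{7/4}.
$$

As long as $\sum_{j<k}Ce_j/|c_j-c|\le1$, this implies, for $k\le l$,

$$
e_k\le Cd^{7/4}D_{k-1}\sum_{j\ge0}D_j^{-1}\le Cd^{1/4}.
$$

The sum in the assumption is then $O(ld^{1/8})$, which closes the induction. This proves the assertion about the positions. It also shows that $\sum_{j=1}^k\psi(x_{t+j})$ differs from $\log D_k$ by at most $1$. Finally $\psi(x_t)\ge\log d-C$, so the complete sum is at least $\frac12\log(1/d)-C$. The bound on partial sums follows from $\inf D_k>0$. ∎

### B. Selection of the invariant measure

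**Lemma 4.** *If $\delta\to0$ and $n/\log(1/\delta)\to\infty$, then $n^{-1}\sum_{t=1}^n\delta_{x_t}$ converges weakly to $\mu_{\rm ac}$ in probability, for arbitrary initial laws on $I$.*

*Proof.* Starting at time $1$, divide time as follows. At the first time $t$ with $|x_t-c|<r$, start a *block* $[t,t+l(d)]$. Resume the search after that block. Times outside blocks are *free*. Let $k_t$ be the time elapsed since the start of the current block, and set $k_t=0$ at free times. Let $L=L(r)$ be the smallest possible value of $l(d)$ for $d\le r$, so that $L\to\infty$ as $r\to0$.

Let $\omega_t=0$ if $|x_t-c|<\sqrt\delta$, and $\omega_t=\operatorname{sgn}(x_t-c)$ otherwise. By Lemma 3, $\omega_t=0$ is possible only at the start of a block. When $k_t\ge1$, its value determines $\omega_t$.

**An entropy inequality.** Write $H$ for discrete entropy and $\mathsf h$ for differential entropy. For discrete $J$, put $\mathsf h(x,J)=H(J)+\mathsf h(x\mid J)$. The label $k_t$ takes $O(\log(1/\delta))$ values and is determined before $Z_{t-1}$. Consequently

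$$
|\mathsf h(x_t,k_t)|\le C\log(1/\delta).\tag{14}
$$

Condition on a value of $J=(k_t,\omega_t,k_{t+1})$. The pair $(x_t,J)$ is independent of $Z_t$. If $\omega_t=\pm1$, the map in (13) is injective on that branch for each $Z_t$. The logarithm of its absolute derivative is $\psi+o(1)$, uniformly. Conditioning further on $Z_t$ and changing variables shows that the differential entropy increases by at least the conditional mean of $\psi(x_t)$, up to $o(1)$.

If $\omega_t=0$, the conditional entropy of $x_t$ is at most $\log(2\sqrt\delta)$. That of $x_{t+1}$ is at least $\log\delta-C$, because of the new noise. The increase is then at least $\psi-C$. Averaging over $J$ and using the chain rule gives

$$
\begin{aligned}
\mathbb E\psi(x_t)\le{}&\mathsf h(x_{t+1},k_{t+1})-\mathsf h(x_t,k_t)+H(k_t,\omega_t\mid x_{t+1},k_{t+1})\\
&+C\operatorname{Prob}[\omega_t=0]+o(1).
\end{aligned}\tag{15}
$$

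Choose $t$ uniformly from $\{1,\dots,n\}$, independently of the chain. Denote the variables at this time by $x,k,\omega$, and those at the next time by $x',k'$. The probability of being at the start of a block is at most $1/L+1/n$. Average (15), use (14), and drop the conditioning on time. For fixed $r$, we obtain

$$
\mathbb E\psi(x)\le H(k,\omega\mid x',k')+C/L+o(1).\tag{16}
$$

Put $j=k\mathbf1_{\{k'=0\}}$. This variable is either zero or at least $L$, and $\mathbb Ej\le1$. Compare its law with the weights $1-1/L$ at zero and $1/(i(i+1))$ at $i\ge L$. Gibbs' inequality gives $H(j)\le C\log L/L$.

The pair $(k',j)$ determines $k$, and it identifies free times and starts of blocks. At all other times it determines $\omega$ as well. Thus, for any positive continuous functions $\pi_\pm$ on $I$ with $\pi_++\pi_-=1$,

$$
H(k,\omega\mid x',k')\le\mathbb E[-\log\pi_\omega(x');\text{free}]+C\frac{\log L}L+o(1).
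$$

Lemma 3 bounds the left side of (16) from below. The last block may be incomplete, but it contributes only $O(\log(1/\delta)/n)$ to the error. Therefore

$$
\mathbb E[\log|f'(x)|;\text{free}]+a_0\operatorname{Prob}[\text{not free}]
\le\mathbb E[-\log\pi_\omega(x');\text{free}]+C\frac{\log L}L+o(1).\tag{17}
$$

**Passage to the limit.** Take a subsequence along which the law of $x$ converges to $\nu$. This measure is invariant, and $\log|f'|\in L^1(\nu)$ by the second fact above. By a diagonal choice, for each $r$ in a sequence tending to zero, the measure $\operatorname{Prob}[x\in\cdot\,;\text{free}]$ converges to some $\nu_r\le\nu$.

The measure $\nu_r$ is supported in $\{|x-c|\ge r\}$, so we can pass to the limit in (17). It is invariant up to an error $C/L$, since transitions into or out of blocks have probability at most $C/L+o(1)$. As $r\to0$, a subsequence of the $\nu_r$ therefore converges to an invariant measure $\nu_*\le\nu$. Domination by $\nu$ controls the singularity at $c$, and we get

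$$
\int\log|f'|\,d\nu_*+a_0(1-\nu_*(I))\le-\int\log\pi_{\operatorname{sgn}(x-c)}(f(x))\,\nu_*(dx).\tag{18}
$$

In particular $\nu_*\ne0$. Let $\bar\nu=\nu_*/\nu_*(I)$. The infimum of the right side over $\pi$ is $\nu_*(I)$ times the conditional entropy, under $\bar\nu$, of the branch of $x$ given $f(x)$. This conditional entropy is at most $h_{\rm KS}(\bar\nu)$, since $f(x)$ determines all later branches. Applying Ruelle's inequality to the ergodic components gives

$$
\nu_*(I)\lambda(\bar\nu)+a_0(1-\nu_*(I))\le\nu_*(I)h_{\rm KS}(\bar\nu)\le\nu_*(I)\lambda(\bar\nu).
$$

It follows that $\nu_*=\nu$ and $h_{\rm KS}(\nu)=\lambda(\nu)$. Almost every ergodic component has the same equality and is therefore absolutely continuous. Hence $\nu=\mu_{\rm ac}$.

We have proved convergence of the expected empirical measure. Any limit in distribution of the empirical measure is almost surely invariant and has mean $\mu_{\rm ac}$. Ergodicity forces it to equal $\mu_{\rm ac}$ almost surely. ∎

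### C. Proof of Theorem 2

The function $M$ is odd in $m$, while $A$ and $\Gamma_{22}$ are even. Also $\partial_mM(0,v)=A(0,v)/\sqrt v$ and $A(0,v)^2/f(v)\le1/(1+\alpha)$. For sufficiently small $\eta>0$, it follows that $\Phi$ maps

$$
\mathcal N=\{(m,v):v\in I,\ |m|\le\eta\sqrt v\}
$$

into its interior and contracts $|m|/\sqrt v$ by a fixed factor below one. This argument uses only $f(I)\subset\operatorname{int}I$. It also proves the assertion about small $m_0$.

With probability tending to one, all noise increments of $Y$ up to time $n$ are at most $N^{-1/2}\log N$. The chain then enters $\mathcal N$ after a bounded time and remains there. After a further $C\log N$ steps, its first coordinate stays $O(N^{-1/2}\log N)$.

From then on, the conditional law of its next second coordinate is within total variation distance $O(N^{-1/2}\log^2N)$ of the transition law (13), with

$$
\delta=N^{-1/2},\qquad \varsigma(v)^2=\Gamma_{22}(0,v).
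$$

Since $n\le N^\kappa$, the two paths can be coupled to agree with probability tending to one. The first $O(\log N)$ steps do not affect the averages. Lemma 4 and Theorem 1 prove the statement for $k=0$. They extend to every $k$ because $\max_{t<n}|X(t+1)-\Phi(X(t))|\to0$ in probability. The entropy formula was obtained in the proof of Lemma 4. ∎

## V. Chaotic region for $T>0$

We now show that the hypotheses of Theorem 2 are met, and determine the ratios $\theta/T$ for which this is possible.

**Theorem 3.** *Put $b=\theta/T$ and $b_c=\log(1+\sqrt2)$.*

*(a) If $b\le b_c$, then $f$ is increasing for every $\alpha$, and no parameter is chaotic. If $m_0=0$, $n\to\infty$, and $n\le N^\kappa$, the fraction of times $t<n$ that $X(t)$ spends outside any neighborhood of $\{(0,v):f(v)=v\}$ tends to zero in probability.*

*(b) If $b>b_c$, there are $w_0,K,\theta_0>0$, depending only on $b$, with the following properties. Let $\theta<\theta_0$, $T=\theta/b$, and*

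$$
\alpha=w_0\theta^2+\gamma\theta^4/K,\qquad -1.9\le\gamma\le0.
$$

1. *For a set of $\gamma$ of positive Lebesgue measure, the parameter is chaotic and $\alpha\in I$. Thus Theorem 2 applies for all sufficiently small $|m_0|$.*
2. *For almost every other $\gamma$, the orbit of $\alpha$ converges to a hyperbolic attracting cycle. For sufficiently small $|m_0|$, the conclusion of Theorem 2 on time averages holds with the uniform measure on that cycle.*
3. *For at least one of the chaotic values of $\gamma$, the point $f^2(\alpha)$ is fixed.*

*Proof.* Write $F(h)=F_b(h/\theta)$. Gaussian integration by parts gives $A(0,v)=a(v/\theta^2)$, where

$$
a(w)=\mathbb E\,zF_b(\sqrt wz)=\frac1{\sqrt{2\pi}}\int F_b'(x)e^{-x^2/2w}\,dx.
$$

With $u=\cosh2bx$ and $B=\cosh2b$, direct calculation yields

$$
F_b'(x)=2b\,\frac{B^2-2-2u-(2B-1)u^2}{(u+1)(u+B)^2}.\tag{19}
$$

The numerator decreases for $u\ge1$ and equals $(B-3)(B+1)$ at $u=1$. The equality $B=3$ is equivalent to $b=b_c$.

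**The case $b\le b_c$.** Here $F_b'\le0$, so $-a$ is positive and increasing. Thus $f$ is increasing, and its invariant measures are carried by its fixed points. Use the region $\mathcal N$ of Sec. IV C with $I=[\alpha/2,\alpha+2]$. Together with Theorem 1, it shows that every limit of the empirical measures is invariant and supported on $m=0$. This proves (a).

**The case $b>b_c$.** By (19), $F_b'$ is positive on an interval $(-x_0,x_0)$ and negative outside its closure. Hence $a(w)>0$ for small $w$, whereas $a(w)\to-\sqrt{2/\pi}$ as $w\to\infty$. At a zero $w_0$,

$$
a'(w_0)=\frac1{2w_0^2\sqrt{2\pi}}\int(x^2-x_0^2)F_b'(x)e^{-x^2/2w_0}\,dx<0.
$$

Set $K=a'(w_0)^2$ and $v=w_0\theta^2+x\theta^4/K$. In the coordinate $x$, the map $f$ is

$$
Q_\gamma(x)=\gamma+\phi_\theta(x)^2,\qquad \phi_\theta(x)=-\sqrt K\,\theta^{-2}a(w_0+\theta^2x/K).
$$

The analytic function $\phi_\theta$ vanishes at zero. As $\theta\to0$, it converges to the identity in $C^3([-5,5])$. Thus $Q_\gamma$ converges to the quadratic family $x^2+\gamma$, and $v=\alpha$ corresponds to its critical value $x=\gamma$.

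Choose $R$ midway between $|\gamma|$ and $(1+\sqrt{1-4\gamma})/2$. For small $\theta$, uniformly in $\gamma\in[-1.9,0]$, the map $Q_\gamma$ is S-unimodal on $[-R,R]$ and sends this interval into its interior. We take the corresponding interval as $I$.

In the coordinate $u=\phi_\theta(x)$, the map becomes $u\mapsto\phi_\theta(\gamma+u^2)$. This is even and is also $C^3$-close to $u^2+\gamma$. It preserves $[-u_+,u_+]$, where $u_+$ is its positive repelling fixed point. By Singer's theorem [25, Ch. II], every non-repelling cycle in this interval attracts the critical point. In particular, all cycles are repelling whenever the Collet–Eckmann condition holds.

Avila and Moreira [30, Theorem A] consider analytic families of even S-unimodal maps of $[-1,1]$ for which $-1$ is a repelling fixed point. If one member has a hyperbolic attracting cycle, then almost every member either has such a cycle or is Collet–Eckmann with polynomial recurrence of the critical orbit. Rescaling $u$ by $-u_+$ puts our family in this form, and $\gamma=0$ has a superattracting fixed point. Hence almost every $\gamma$ is either chaotic or has a hyperbolic attracting cycle that attracts the critical value.

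In the latter case the cycle is also attracting for $\Phi$, by the transverse contraction in Sec. IV C. The chain $Y$ enters any prescribed trapping neighborhood of it and stays there up to time $N^\kappa$, with probability tending to one. Theorem 1 proves assertion 2.

Finally, write $c_k(\gamma)=Q_\gamma^k(0)$. For the limiting quadratic family,

$$
c_4-c_3=\gamma^4(\gamma+2)(\gamma^3+2\gamma^2+2\gamma+2).
$$

The cubic is strictly increasing and has a simple zero in $(-1.6,-1.5)$. At this zero, the fixed point $c_3$ has multiplier $-2(\gamma^2+\gamma)<-1$. By the implicit function theorem, for small $\theta$ there is a nearby simple zero $\gamma_\theta$ of $c_4-c_3$, at which $c_3$ has multiplier $\Lambda<-1$. The critical orbit lands on a repelling fixed point. This parameter is therefore chaotic, which proves assertion 3.

The theorem of Gao and Shen [31] applies to a $C^3$ family of interval maps with a nondegenerate interior critical point. Suppose that, at one parameter, all cycles are repelling, the series $\sum_j|(Q_\gamma^j)'(c_1)|^{-1}$ converges, and

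$$
\sum_{j\ge0}\frac{(\partial_\gamma Q_\gamma)(c_j)}{(Q_\gamma^j)'(c_1)}\ne0.\tag{20}
$$

Then this parameter is a Lebesgue density point of the Collet–Eckmann parameters with polynomial recurrence. In our family $\partial_\gamma Q_\gamma=1$. Summing the geometric tail, we find that the left side of (20) at $\gamma_\theta$ equals

$$
\frac{\partial_\gamma c_3+(\Lambda-1)^{-1}}{(Q_\gamma^2)'(c_1)}=\frac{\partial_\gamma(c_4-c_3)}{(\Lambda-1)(Q_\gamma^2)'(c_1)}\ne0.
$$

This proves assertion 1. ∎

## VI. Discussion

The last assertion of Theorem 3 shows that the limits of large size and long time do not commute. At that parameter, the macroscopic state equations started from $(0,\alpha)$ are stationary from the second step onward. The network nevertheless has chaotic time averages. By Theorem 1 and the Lipschitz bound on $\Phi$, it remains near the fixed point for a time proportional to $\log N$. Averages over $O(\log N)$ steps therefore retain an atom there, so the condition $n/\log N\to\infty$ in Theorem 2 cannot be removed.

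The chaos in Theorem 2 is carried by the frustrated part of the interaction. The retrieval overlap tends to zero, while the sum of the squared overlaps with extensively many patterns moves chaotically. Equation (19) explains the disappearance of this chaos on heating: once $T\ge\theta/\log(1+\sqrt2)$, the mean response of a unit is monotonic.

Some questions remain. We have not treated $T=0$ or times beyond $N^\kappa$, and we have not optimized $\kappa$. Theorem 1 also applies near the attractors of nonzero overlap seen numerically in Ref. [5]. It reduces their statistics to a question about the two-dimensional chain (1), but we have not proved that those attractors are chaotic.

In summary, at every positive temperature the order parameters of the binary network follow an explicit Gaussian perturbation of the macroscopic map for polynomially many steps. For every ratio $\theta/T>\log(1+\sqrt2)$ and all sufficiently small $\theta$, there is a positive-measure set of loading rates at which the network, started with small overlap, has the statistics of a deterministic chaotic system.
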